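# A short proof of the global convergence of a modified scaled conjugate gradient method for nonconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorem of Babaie-Kafaki and Ghanbari for their modified scaled conjugate gradient method is reproved without estimating the search direction or the matrix that generates it. That matrix does not change when the secant pair is rescaled, which reduces the theorem to the fact that a positive continuous function on a compact set has a positive minimum. For Wolfe steplengths, a bounded level set and a Lipschitz continuous gradient, the smaller of two consecutive gradient norms is shown to tend to zero. The sufficient descent hypothesis of the original theorem is not needed. The accompanying eigenvalue analysis is also replaced by a one-line inequality with the same constant.

## 1 Introduction

Scaled conjugate gradient (CG) methods minimize a continuously differentiable function $f:\mathbb{R}^n\to\mathbb{R}$ while storing only a few vectors. From a point $x_0\in\mathbb{R}^n$ they generate

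$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\quad k=0,1,\dots, \tag{1.1}$$

with search directions $d_k$ and steplengths $\alpha_k>0$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm. In this notation the Wolfe conditions, with constants $0<\delta<\sigma<1$, read

$$f_k-f_{k+1}\ge-\delta\, g_k^Ts_k, \tag{1.2}$$

$$s_k^Ty_k\ge-(1-\sigma)\,g_k^Ts_k. \tag{1.3}$$

Building on work of Shanno [10] and of Birgin and Martínez [4], Andrei [1] obtained search directions from the scaled memoryless BFGS matrix

$$Q(s,w)=\theta I-\theta\,\frac{ws^T+sw^T}{s^Tw}+\left(1+\theta\,\frac{w^Tw}{s^Tw}\right)\frac{ss^T}{s^Tw},\qquad \theta=\frac{s^Ts}{s^Tw}, \tag{1.4}$$

which is defined for $s^Tw>0$. His choice was $(s,w)=(s_k,y_k)$. For this choice and uniformly convex functions with Lipschitz gradient, Babaie-Kafaki [2] verified the sufficient descent condition

$$g_k^Td_k\le-\tau\|g_k\|^2,\quad k=0,1,\dots, \tag{1.5}$$

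with a constant $\tau>0$.

To treat nonconvex functions, Babaie-Kafaki and Ghanbari [3] replaced $y_k$ by the modified secant vector of Li and Fukushima [6]. Their main result [3, Theorem 2.1] gives $\liminf_{k\to\infty}\|g_k\|=0$ for Wolfe steplengths, provided that the level set is bounded, the gradient is Lipschitz continuous near it, and (1.5) holds. The proof bounds $\|d_k\|$ term by term and then invokes a lemma of Sugiki et al. [11]. Later analyses of related methods also rest on explicit estimates: of the direction [9], of the quasi-Newton matrix and its inverse [7], or of its trace and determinant [5].

Here, we show that such estimates can be omitted. Section 2 gives a self-contained proof of the theorem, without the hypothesis (1.5) and with a slightly stronger conclusion. Section 3 compares this proof with the earlier ones, and Section 4 concludes.

## 2 Global convergence of the modified scaled conjugate gradient method

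The method of [3] is the iteration (1.1) with

$$d_0=-g_0,\qquad d_{k+1}=-Q(s_k,w_k)\,g_{k+1},\quad k\ge0, \tag{2.1}$$

where, for fixed constants $C>0$ and $r>0$,

$$w_k=y_k+h_k\|g_k\|^rs_k,\qquad h_k=C+\max\left\{-\frac{s_k^Ty_k}{\|s_k\|^2},0\right\}\|g_k\|^{-r}. \tag{2.2}$$

The method stops if it reaches a stationary point, so we suppose throughout that $g_k\ne0$ for all $k$.

We use three properties of $Q$ on its domain $s^Tw>0$.

- It is *continuous*, since its denominators do not vanish.
- It is *scale invariant*: $Q(ts,tw)=Q(s,w)$ for $t>0$, since $t^2$ cancels from every fraction in (1.4).
- It is *positive definite*, as is well known [8]. Indeed, with $\rho=s^Tg/s^Tw$, formula (1.4) gives

$$g^TQ(s,w)g=\theta\|g-\rho w\|^2+\rho^2\,s^Tw, \tag{2.3}$$

and the two nonnegative terms vanish together only when $g=0$.

The assumptions on $f$ are those of [3].

**Assumption A1:** The set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded.

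**Assumption A2:** There are an open convex set $\mathcal N\supset\mathcal L$ and a constant $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal N$.

As $\mathcal L$ is compact, $f$ is bounded below, and $\|\nabla f\|\le\gamma$ on $\mathcal L$ for some constant $\gamma$.

With Wolfe steplengths the directions are well defined. If $g_k^Td_k<0$, as is the case for $k=0$, then $s_k^Ty_k>0$ by (1.3). Hence $h_k=C$ and $s_k^Tw_k>0$, and positive definiteness gives $g_{k+1}^Td_{k+1}<0$. By induction and (1.2), the values $f_k$ decrease and all iterates lie in $\mathcal L$. Since $s_k^Ty_k>0$ and $\|y_k\|\le L\|s_k\|$, we read off from (2.2) that

$$s_k^Tw_k\ge C\|g_k\|^r\|s_k\|^2,\qquad \|w_k\|\le(L+C\gamma^r)\|s_k\|. \tag{2.4}$$

**Theorem 2.1.** *Let Assumptions A1 and A2 hold, and let $\{x_k\}$ be an infinite sequence generated by (1.1), (2.1) and (2.2), with steplengths satisfying the Wolfe conditions (1.2) and (1.3). Then*

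$$\lim_{k\to\infty}\min\{\|g_{k-1}\|,\|g_k\|\}=0.$$

*In particular, $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Fix $\varepsilon>0$, and let $K$ be the set of indices $k\ge1$ with $\|g_{k-1}\|\ge\varepsilon$ and $\|g_k\|\ge\varepsilon$. We must show that $K$ is finite.

On the compact set

$$\Omega=\{(g,s,w):\ \varepsilon\le\|g\|\le\gamma,\ \ \|s\|=1,\ \ \|w\|\le L+C\gamma^r,\ \ s^Tw\ge C\varepsilon^r\},$$

the function $g^TQ(s,w)g\,/\,\|Q(s,w)g\|$ is continuous and positive, so it is at least some constant $c>0$. Let $k\in K$. By (2.4), the triple

$$(g,s,w)=\left(g_k,\ \frac{s_{k-1}}{\|s_{k-1}\|},\ \frac{w_{k-1}}{\|s_{k-1}\|}\right)$$

lies in $\Omega$, and $s_k=-\alpha_kQ(s,w)g$ by scale invariance. Therefore

$$-g_k^Ts_k\ge c\|s_k\|. \tag{2.5}$$

Now A2 and (1.3) give $L\|s_k\|^2\ge s_k^Ty_k\ge(1-\sigma)c\|s_k\|$, and so (1.2) gives

$$f_k-f_{k+1}\ge\delta c\|s_k\|\ge\frac{\delta(1-\sigma)c^2}{L}.$$

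The sequence $\{f_k\}$ is decreasing and bounded below, so it can drop by this fixed amount only finitely often. Hence $K$ is finite. ∎

Theorem 2.1 contains [3, Theorem 2.1]. Condition (1.5) played no part in its proof, but it is of independent interest, and [3, Lemma 2.2] obtains a criterion for it by computing all eigenvalues of $Q$. We recover that criterion, with the same constant, directly from (2.3).

**Lemma 2.1.** *Let the directions be given by (2.1) with $s_k\ne0$ and any vectors $w_k$ satisfying $\|w_k\|\le\Lambda\|s_k\|$ and $s_k^Tw_k\ge\xi\|s_k\|^2$ for all $k$, where $\Lambda,\xi>0$ are constants. Then (1.5) holds with $\tau=\min\{1,\xi/(2\Lambda^2)\}$.*

*Proof.* The Cauchy–Schwarz inequality gives $\theta\ge s^Tw/\|w\|^2$. Hence, by (2.3),

$$g^TQ(s,w)g\ \ge\ \frac{s^Tw}{\|w\|^2}\left(\|g-\rho w\|^2+\|\rho w\|^2\right)\ \ge\ \frac{s^Tw}{2\|w\|^2}\,\|g\|^2.$$

For $(g,s,w)=(g_{k+1},s_k,w_k)$ the last coefficient is at least $\xi/(2\Lambda^2)$. Finally, $g_0^Td_0=-\|g_0\|^2$. ∎

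If, in the setting of Theorem 2.1, $f$ is also uniformly convex on $\mathcal N$, then $s_k^Tw_k\ge s_k^Ty_k\ge\mu\|s_k\|^2$ for some constant $\mu>0$. The lemma then applies with $\xi=\mu$ and $\Lambda=L+C\gamma^r$.

## 3 Comparison with earlier proofs

The algorithm is unchanged, so we refer to [3] for numerical results and compare only the arguments.

The proof in [3] also starts from the two inequalities (2.4), which express the purpose of the Li–Fukushima modification [6]. It then needs a bound on the scaling parameter, bounds on the four terms of the direction, the assumed condition (1.5), and the lemma of [11] on the series $\sum\|d_k\|^{-2}$. In the proof above, one minimum over $\Omega$ replaces the first three of these, and the two lines after (2.5) replace the fourth.

The hypothesis (1.5) can also be removed with existing tools, at the cost of further computation. One can suppose that $\|g_k\|\ge\varepsilon$ for all $k$ and apply the eigenvalue lemma of [3] with $\xi=C\varepsilon^r$. Alternatively, one can follow Mannel's analysis of a cautious limited-memory BFGS method [7], which is the closest later argument known to us. It bounds both the quasi-Newton matrix and its inverse [7, Lemma 4.1], derives an angle bound, and applies a Zoutendijk condition. Our proof needs neither the inverse update formula nor any bound on a matrix norm. In return, it gives no explicit value of $c$, whereas those routes give explicit constants.

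The general ideas used here are classical. Deducing convergence from continuity, descent and compactness is the principle of Zangwill's theory [12], and the lines after (2.5) are the usual computation behind Zoutendijk's theorem [8, Theorem 3.2]. Compactness cannot be applied directly to the pairs $(s_k,w_k)$, because they may approach $(0,0)$, where $Q$ is undefined. The step that shortens the proof is to normalize the pair first. We have not seen this argument applied to the present method.

## 4 Conclusions and future work

For Wolfe steplengths and under Assumptions A1 and A2, global convergence of the method of Babaie-Kafaki and Ghanbari has been derived without convexity and without assuming sufficient descent. Only continuity, scale invariance and positive definiteness of the matrix (1.4) were used. Theorem 2.1 therefore holds, with the same proof, for any matrix function on $\{s^Tw>0\}$ having these three properties. Examples are (1.4) with $\theta=s^Tw/w^Tw$ or $\theta=1$, since (2.3) is valid for every $\theta$.

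The argument does not decide whether the whole sequence $\{\|g_k\|\}$ tends to zero, because the lower bound (2.4) for the pair defining $d_k$ involves $\|g_{k-1}\|$ rather than $\|g_k\|$. This question goes beyond the theorem of [3] and is left for future work.
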